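\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{application}[definition]{Application}

\def\N{{\mathbb N}}
\def\R{{\mathbb R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\nxt}{\operatorname{next}}
\newcommand{\Id}{\operatorname{Id}}

\begin{document}

\title{Strongly convergent Fej\'er monotone sequences and hyperimmunity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we determine how much noncomputable information it takes to combine Fej\'er monotonicity with strong convergence for computable convex problems in $\ell^2$ with compact solution sets. We construct a computable convex function with Lipschitz gradient and a nonempty compact set of minimizers such that no computable sequence is Fej\'er monotone w.r.t.\ this set and converges strongly to a minimizer. An oracle computes such sequences for all computable maximally monotone operators with nonempty compact zero set if and only if it has hyperimmune degree. The proximal point algorithm with step sizes $\lambda_n\ge 1$ converges strongly for all these operators if and only if $(\lambda_n)$ is not bounded by a computable function. No oracle is needed for finite dimensional zero sets, and a $1$-generic oracle suffices for arbitrary nonempty ones.
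\end{abstract}

\section{Introduction}

Let $X$ be a real Hilbert space and $F\subseteq X$ the nonempty solution set of a convex problem. The basic iterative methods for such problems produce sequences $(x_n)$ which are Fej\'er monotone w.r.t.\ $F$, i.e.
\[
\forall p\in F\ \forall n\in\N\ \left(\|x_{n+1}-p\|\le\|x_n-p\|\right),
\]
and which converge weakly. The failure of strong convergence has been established one method at a time: for the Krasnoselski iteration in \cite{GL}, for the proximal point algorithm in \cite{Gueler} and for alternating projections in \cite{Hundal} (see also \cite{BMR} and the recent papers \cite{BT,BLW}). The strongly convergent methods of Halpern, Haugazeau and Dykstra (see \cite{BC}) give up Fej\'er monotonicity.\\

Kohlenbach and Pinto \cite{KP} record the common belief that the two properties exclude each other. They introduce a locally relativized form of Fej\'er monotonicity which covers Dykstra's algorithm and still supports the quantitative theory of \cite{KLN,KLoN}. This raises the question of whether such a weakening is forced by the problems themselves, or only by the algorithms which happen to be known.

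A constant sequence in $F$ has both properties, so for an individual problem this is a question about what can be computed. The counterexamples above do not address it: in \cite{Hundal,BLW}, for instance, the two convex sets meet only in $0$. Nor is it answered by the known results on noncomputable fixed points, rates of convergence and moduli of regularity \cite{Neumann,KLoN} (see also \cite{K26}), since a computable Fej\'er monotone sequence may well converge to a noncomputable point.\\

In this paper we answer the question for $X=\ell^2$. Call a sequence a {\em Fej\'er approximation} of $F$ if it is Fej\'er monotone w.r.t.\ $F$ and converges strongly to a point of $F$. Let $F\neq\emptyset$ range over the zero sets of maximally monotone operators with computable resolvent. We prove the following.
\begin{enumerate}
\item Every finite dimensional $F$ has a computable Fej\'er approximation (Theorem~\ref{finite-dim}).
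\item There is a compact $F$, the set of minimizers of a computable smooth convex function, which has none (Theorem~\ref{main-negative}). Nothing is assumed about how the sequence is generated: its program and starting point may be designed for this one function. Summable errors do not help, as long as they form a computable sequence.
\item The proximal point algorithm with step sizes $\lambda_n\ge 1$ converges strongly in all cases with compact $F$ if and only if no computable function bounds $(\lambda_n)$ (Theorem~\ref{ppa}).
\item The oracles which compute Fej\'er approximations of all compact $F$ are exactly those of hyperimmune degree (Theorem~\ref{characterization}).
\end{enumerate}
In particular, there is a computable feasibility problem with two sets on which no computable Fej\'er monotone sequence can replace Dykstra's algorithm (Application~\ref{dykstra}). Moreover, the existence of Fej\'er approximations for nonexpansive selfmaps of the unit ball, formulated with approximate fixed points, is incomparable with weak K\"onig's lemma (Application~\ref{reverse}). For the class of all $F$, compact or not, we show that hyperimmune degree is necessary and $1$-genericity is sufficient, but we do not determine the exact class of oracles.

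The construction uses two known devices. The first is a weakly null spiral of the kind underlying \cite{GL,Hundal} (see also \cite{BT}). The second is the coding of halting information into previously unused coordinates of $\ell^2$, which is familiar from computable analysis (cf.\ \cite{PR,Neumann}). One cannot simply take a product with one spiral for each program, since Fej\'er monotonicity does not pass to the factors of a product: progress in one factor can pay for a shortcut in another. We therefore force infinitely many shortcuts at separate times, in such a way that their total cost is infinite.

\section{Computable problems and Fej\'er approximations}

In the following, $X=\ell^2$ with its standard basis. A {\em rational point} is a finitely supported vector with rational entries. An oracle $A\subseteq\N$ {\em computes} a sequence $(x_n)$ in $X$ if it computes from $n,k$ a rational point within $2^{-k}$ of $x_n$. No rate of convergence of $(x_n)$ is required. A nonexpansive map is {\em computable} if its values at the rational points form a computable sequence.

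For a maximally monotone operator $M$ on $X$ let $J_\lambda:=(\Id+\lambda M)^{-1}$. We assume throughout that $F:=\zer M\neq\emptyset$ and use the following standard facts (see \cite[Chapter~23]{BC} for background).
\begin{enumerate}
\item[(R1)] $J_\lambda$ and $\Id-J_\lambda$ are nonexpansive, and $\|J_\lambda x-p\|^2+\|x-J_\lambda x\|^2\le\|x-p\|^2$ for $p\in F$.
\item[(R2)] $\|x-J_\lambda x\|$ is nondecreasing in $\lambda$ and tends to $\dist(x,F)$ as $\lambda\to\infty$.
\item[(R3)] $J_\lambda x=J_\mu\left(\frac{\mu}{\lambda}x+(1-\frac{\mu}{\lambda})J_\lambda x\right)$. Hence $\|J_\lambda x-J_\mu x\|\le|\lambda-\mu|\dist(x,F)$ for $\lambda,\mu\ge1$.
\end{enumerate}

\begin{definition}
$M$ is computable if $J_1$ is computable.
\end{definition}

By (R3) with $\mu=1$ and Banach's fixed point theorem, $J_\lambda$ is then computable uniformly in rational $\lambda\ge1$. If $T:X\to X$ is computable and nonexpansive, then $M:=\Id-T$ is computable, since $J_1x$ is the fixed point of $y\mapsto(x+Ty)/2$. So fixed point problems are included.

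\begin{definition}[see \cite{MM,DH}]
$A$ has hyperimmune degree if it computes a function $g:\N\to\N$ for which there is no computable $h$ with $\forall n\,(g(n)\le h(n))$.
\end{definition}

The first theorem shows that an obstruction to computable Fej\'er approximations needs an infinite dimensional solution set.

\begin{theorem}\label{finite-dim}
If $M$ is computable and the affine hull of $F=\zer M\neq\emptyset$ is finite dimensional, then $F$ has a computable Fej\'er approximation.
\end{theorem}

\begin{proof}
Choose a finite set $I$ of coordinates such that the restriction map $\pi:\aff F\to\R^I$ is bijective. Let $\xi$ be a rational interior point of $\pi(F)$, and $\eta>0$ a rational with $\xi+\eta e_k\in\pi(F)$ for all $k\in I$. Let $\bar p,p_k\in F$ be the preimages of $\xi,\xi+\eta e_k$, and let $L\in\N$ bound their norms.

By continuity, $p\in F$ if and only if $\|J_1q-p\|\le\|q-p\|$ for all rational points $q$, i.e.
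\[
2\langle q-J_1q,p\rangle\le\|q\|^2-\|J_1q\|^2 .
\]
For $\|p\|\le L$ the left-hand side can be computed to any precision from finitely many coordinates of $p$. Thus $F\cap\overline B(0,L)$ is an effectively closed subset of the cube $[-L,L]^\N$ (cf.\ \cite{Neumann}), and so are $\{\bar p\}$ and $\{p_k\}$. Effectively closed singletons in this computably compact space are computable \cite[Theorem~2.10]{Neumann}. Hence $\bar p$ and the vectors $v_k:=(p_k-\bar p)/\eta$ have computable sequences of coordinates.

For $l\notin I$ put $w_l:=e_l-\sum_{k\in I}v_k(l)e_k$. These vectors are linearly independent, and their orthogonal complement is the span of the $v_k$. Both $w_l$ and $\langle\bar p,w_l\rangle$ are computable uniformly in $l$. So the projections onto the affine subspaces
\[
V_n:=\{x:\langle x-\bar p,w_l\rangle=0\text{ for all }l<n,\ l\notin I\}
\]
are uniformly computable, and the $V_n$ decrease to $\aff F$. Choose a rational point $x_0$ so close to $\bar p$ that $P_{\aff F}x_0\in F$, and put $x_n:=P_{V_n}x_0$. Then $x_{n+1}=P_{V_{n+1}}x_n$, so $(x_n)$ is Fej\'er monotone w.r.t.\ $F$, and it converges strongly to $P_{\aff F}x_0$.
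\end{proof}

\section{A compact solution set without computable Fej\'er approximations}

We start with a single spiral.

\begin{lemma}\label{spiral}
There are computable sequences of unit vectors $(\gamma_j)_{j\ge0}$ in $\ell^2$ and of numbers $(\kappa_j)_{j\ge1}$ in $(0,1)$ such that, with $\nu_0:=\gamma_0$ and $\nu_j:=\gamma_j-\kappa_j\gamma_{j-1}$,
\begin{enumerate}
\item[$(i)$] $\gamma_0=e_0$, the vectors $\gamma_0,\ldots,\gamma_j$ span the same space as $e_0,\ldots,e_j$, and $\gamma_j\to0$ weakly;
\item[$(ii)$] $\prod_{j\ge1}\kappa_j\ge\frac12$;
\item[$(iii)$] $0<\|\nu_l\|\le1$, and $\langle\nu_l,\gamma_j\rangle\ge0$ whenever $l\le j+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\theta_j:=\sum_{l=1}^j\frac1{2l}$. The normalized Gaussians proportional to $\exp(-2(t-\theta_j)^2)$ are linearly independent in $L^2(\R)$. Let $\gamma_j$ be the coordinate vector of the $j$-th one w.r.t.\ their Gram--Schmidt orthonormalization. This sequence is computable and
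\[
\langle\gamma_j,\gamma_k\rangle=\exp\left(-(\theta_j-\theta_k)^2\right).
\]
As $\theta_j\to\infty$, we get $(i)$. With $\kappa_j:=\langle\gamma_j,\gamma_{j-1}\rangle$ the product in $(ii)$ equals $e^{-\pi^2/24}>\frac12$. For $l=0$, $(iii)$ is clear. For $l\ge1$ we have $\|\nu_l\|^2=1-\kappa_l^2$ and $\langle\nu_l,\gamma_{l-1}\rangle=0$, while $\langle\gamma_l,\gamma_j\rangle\ge\langle\gamma_{l-1},\gamma_j\rangle>0$ for $j\ge l$.
\end{proof}

Let $(\varphi_e)$ be a standard enumeration of the partial computable functions. Define $\nxt_e(t)$ as the least $t'>t$ such that the computation of $\varphi_e(t)$ halts within $t'$ steps with a value less than $t'$. It is defined exactly if $\varphi_e(t)$ is, and the relation $\nxt_e(t)=t'$ is decidable. Let $[a,b]$ be a computable pairing bijection. To $c=[a,b]$ we attach two finite or infinite sequences, suppressing $c$ in the notation:
\[
t_0:=0,\quad t_{m+1}:=\nxt_a(t_m),\qquad\qquad m_0:=2c+10,\quad m_{i+1}:=\nxt_b(m_i).
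\]
Whenever these terms are defined, $t_m\ge m$ and $m_i\ge 2c+10+i$. The program $a$ will set the pace of infinitely many spirals, and $b$ will decide when each of them starts.

We identify $X$ with $\ell^2(\N^3)$. For $x\in X$ let $x^c$ be its part on the coordinates $(c,\cdot,\cdot)$, and $x^{c,i}$ its part on the coordinates $(c,i,\cdot)$. A triple $(c,i,s)$ is {\em active with step $j$} if $m_i$ and $t_{m_i+j}$ are defined and $s=t_{m_i+j}$. Since both sequences are strictly increasing, one can decide whether a triple is active and, if so, compute $j$. In that case let $\gamma_j^{c,i},\nu_j^{c,i}$ be the images of $\gamma_j,\nu_j$ under the linear isometry
\[
e_l\mapsto e_{(c,i,t_{m_i+l})}\qquad(l\le j).
\]
Put
\[
R_c:=2^{-c-1},\qquad r_{c,i}:=\frac{R_c}{10(i+1)}.
\]
Define $z\in X$ by $z^{c,i}:=-r_{c,i}\gamma_0^{c,i}$ if some $(c,i,s)$ is active, and $z^{c,i}:=0$ otherwise. Then
\begin{equation}\label{size-z}
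\|z^c\|^2\le\frac{\pi^2}{600}R_c^2\le\frac{R_c^2}{50}.
\end{equation}
Finally, let
\[
C_{c,i,s}:=\begin{cases}
\{x:\langle x-z^{c,i},\nu_j^{c,i}\rangle\ge0\}&\text{if $(c,i,s)$ is active with step $j$,}\\
\{x:x(c,i,s)=0\}&\text{if $(c,i,s)$ is not active,}
\end{cases}
\]
\[
D:=\{x:\forall c\,(\|x^c\|\le R_c)\},\qquad K_s:=D\cap\bigcap_{\iota\in\{0,\ldots,s\}^3}C_\iota,\qquad F_*:=\bigcap_{s\in\N}K_s,
\]
and, with $w_{c,i,s}:=2^{-c-i-s-4}$,
\[
f_*(x):=\frac14\dist(x,D)^2+\frac12\sum_{\iota\in\N^3}w_\iota\dist(x,C_\iota)^2 .
\]
Note that $z\in F_*\subseteq D\subseteq\overline B(0,1)$.

\begin{lemma}\label{properties}
\begin{enumerate}
\item[$(i)$] If the sequence $(t_m)$ attached to $c$ is infinite, then $p^c=z^c$ for all $p\in F_*$. If in addition $m_i$ is defined, then for all $p\in F_*$ and $j\in\N$ the point $p+\frac{R_c}2\gamma_j^{c,i}$ belongs to $D$ and to all $C_\iota$, except possibly the $C_{c,i,s}$ with $s\ge t_{m_i+j+2}$.
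\item[$(ii)$] $F_*$ is compact.
\item[$(iii)$] $f_*$ is computable and convex, and $T_*:=\Id-\nabla f_*$ is computable and firmly nonexpansive. In particular, $\nabla f_*$ is a $1$-Lipschitz computable maximally monotone operator. Its zero set is $F_*$.
\end{enumerate}
\end{lemma}

\begin{proof}
$(i)$ If $m_i$ is undefined, then $p^{c,i}=0=z^{c,i}$. Otherwise $v:=p^{c,i}-z^{c,i}$ lies in the closed span of the $\gamma_j^{c,i}$. The numbers $\alpha_j:=\langle v,\gamma_j^{c,i}\rangle$ satisfy $\alpha_0\ge0$ and $\alpha_j\ge\kappa_j\alpha_{j-1}$, so $\alpha_k\ge\alpha_j/2\ge0$ for $k\ge j$. Since $\alpha_k\to0$, all $\alpha_j$ vanish and $v=0$. The second assertion now follows from \eqref{size-z} and Lemma~\ref{spiral}$(iii)$.

$(ii)$ If $(t_m)$ is finite, only finitely many triples $(c,i,s)$ are active. Together with $(i)$ this shows that for every $c$ the set $\{p^c:p\in F_*\}$ is bounded and finite dimensional. As $\sum_cR_c^2<\infty$, the closed set $F_*$ is totally bounded.

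$(iii)$ The $w_\iota$ sum to $\frac12$, so termwise differentiation gives the convex combination $T_*=\frac12P_D+\sum_\iota w_\iota P_{C_\iota}$. The projections are uniformly computable: $P_D$ acts radially on each $x^c$, and for an active triple $z^{c,i}$ and $\nu_j^{c,i}$ can be computed. The series for $f_*$ and $T_*$ converge effectively on bounded sets because $\dist(x,C_\iota)\le\|x\|+1$. Finally, $f_*\ge0$ vanishes exactly on $F_*$.
\end{proof}

The next lemma says that an affine inequality which holds on $F_*$ can be confirmed, up to any error, at a finite stage.

\begin{lemma}\label{certificate}
Let $B$ be a closed ball with rational center and radius. Given (by rational approximations) $v\in X$ and $\beta\in\R$ such that $L(p):=\langle v,p\rangle+\beta\le0$ on $F_*\cap B$, and a rational $\delta>0$, one can compute an $s$ with $L\le\delta$ on $K_s\cap B$.
\end{lemma}

\begin{proof}
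Replace $v,\beta$ by rational $v',\beta'$ to obtain an $L'$ with $|L-L'|\le\delta/3$ on the unit ball. The sets $Z_s:=K_s\cap B\cap\{L'\ge2\delta/3\}$ are weakly compact and decrease to the empty set, so they are eventually empty. Any $s$ with $Z_s=\emptyset$ is as required.

Once $\{0,\ldots,s\}^3$ contains the supports of $v'$ and of the center of $B$, the projection onto these coordinates maps $Z_s$ into itself. Then $Z_s=\emptyset$ if and only if a finite system of non-strict inequalities between computable functions has no solution in a finite dimensional cube. This is semidecidable, so $s$ can be found by search.
\end{proof}

We now estimate what it costs to move towards the center of one of the spirals.

\begin{lemma}\label{cost}
Suppose that $(t_m)$ is infinite for $c$ and that $m_i$ is defined. Let $u_0,\ldots,u_N\in X$ and reals $E_0\ge\ldots\ge E_N$ satisfy, for all $j<N$,
\begin{align}
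R_c\langle u_j-u_{j+1},\gamma_j^{c,i}\rangle&\le E_j-E_{j+1}+2^{-(m_i+j+1)},\label{hyp1}\\
\dist\left(u_{j+1},C_{c,i,t_{m_i+j+1}}\right)&\le2^{-(m_i+j+1)}.\label{hyp2}
\end{align}
Put $\rho_j:=\langle u_j-z^{c,i},\gamma_j^{c,i}\rangle$. If $\rho_0\ge0$, then
\[
\rho_N\ge\frac{\rho_0}2-\frac{E_0-E_N+2^{1-m_i}}{R_c}.
\]
\end{lemma}

\begin{proof}
Let $\delta_j:=2^{-(m_i+j+1)}$. By \eqref{hyp2} and $\|\nu_{j+1}\|\le1$, and then by \eqref{hyp1} and $\kappa_{j+1},R_c\le1$,
\[
\rho_{j+1}\ge\kappa_{j+1}\langle u_{j+1}-z^{c,i},\gamma_j^{c,i}\rangle-\delta_j\ge\kappa_{j+1}\rho_j-\frac{E_j-E_{j+1}+2\delta_j}{R_c}.
\]
The subtracted terms are nonnegative. Iterating and using Lemma~\ref{spiral}$(ii)$ gives the claim.
\end{proof}

The main theorem of this section allows a weaker hypothesis than Fej\'er monotonicity, which is the case $\sigma_n=0$, $U=F_*$.

\begin{theorem}\label{main-negative}
Let $(x_n)$ converge strongly to a point of $F_*$. Assume that there are a nonempty relatively open $U\subseteq F_*$ and a sequence of reals $(\sigma_n)$, bounded from below, such that
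\[
(*)\qquad\forall p\in U\ \forall n\in\N\ \left(\|x_{n+1}-p\|^2+\sigma_{n+1}\le\|x_n-p\|^2+\sigma_n\right).
\]
Then every oracle $A$ which computes $(x_n)$ and $(\sigma_n)$ has hyperimmune degree. In particular, $F_*$ has no computable Fej\'er approximation.
\end{theorem}

\begin{proof}
Suppose that every $A$-computable function is bounded by a computable one. Fix $p_*\in U$ and a closed ball $B$ with rational center and radius such that $p_*$ is an interior point of $B$ and $F_*\cap B\subseteq U$. Write $V_n(p):=\|x_n-p\|^2+\sigma_n$.

As $(x_n)$ converges to a point of $F_*$, a search yields a strictly increasing $A$-computable $\Phi$ with
\begin{equation}\label{Phi}
\forall s\ \forall\iota\in\{0,\ldots,s\}^3\ \left(\dist(x_{\Phi(s)},C_\iota)\le2^{-s}\right).
\end{equation}
For $n\le n'$ the function $V_{n'}-V_n$ is affine, and it is nonpositive on $F_*\cap B$ by $(*)$. So Lemma~\ref{certificate} yields an $A$-computable $\chi$ with
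\begin{equation}\label{chi}
\forall s\ \forall n\le\Phi(s)\ \forall p\in K_{\chi(s)}\cap B\ \left(V_{\Phi(s)}(p)\le V_n(p)+2^{-s}\right).
\end{equation}
Fix $a$ such that $\varphi_a$ is total and bounds $\chi$. All $c=[a,b]$ share the same infinite computable sequence $(t_m)$, and $t_{m+1}>\chi(t_m)$. Put
\[
y_m:=x_{\Phi(t_m)},\qquad W_m:=V_{\Phi(t_m)}(p_*).
\]
Then $(y_m)$ is $A$-computable and strongly convergent, and $(W_m)$ is nonincreasing and bounded from below.

We choose $b$ next. As its choice determines where the spirals start, we first consider all possible starting indices. For arbitrary $c,i,m$ let $\gamma_j^{c,i,m}$ be the image of $\gamma_j$ under $e_l\mapsto e_{(c,i,t_{m+l})}$, with the sequence $(t_m)$ just fixed.\\

\noindent{\bf Claim 1:} There are $A$-computable functions $\ell,h$ with $m<\ell(m)\le h(m)$ such that for all $m$ and all $c,i\le m$
\begin{equation}\label{exit}
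\left\langle y_{\ell(m)}+r_{c,i}\gamma_0^{c,i,m},\gamma_{\ell(m)-m}^{c,i,m}\right\rangle<\frac{r_{c,i}}8
\end{equation}
and
\begin{equation}\label{fresh}
\forall s\ge h(m)\ \left(|y_{\ell(m)}(c,i,s)|\le\frac{r_{c,i}}2\right).
\end{equation}
{\bf Proof of claim:} As $j\to\infty$, $y_{m+j}$ converges strongly and $\gamma_j^{c,i,m}$ tends weakly to $0$. Hence all large values of $\ell(m)$ satisfy the finitely many strict inequalities \eqref{exit}, and $A$ finds such a value by search. For \eqref{fresh}, compute a rational point within $r_{m,m}/2$ of $y_{\ell(m)}$ and let $h(m)\ge\ell(m)$ exceed all entries of the triples in its support.\hfill$\blacksquare$\\

Fix $b$ such that $\varphi_b$ is total and bounds $h$. There are infinitely many such $b$, so we may assume that $c:=[a,b]$ satisfies $\overline B(p_*,R_c/2)\subseteq B$. All $m_i$ attached to $c$ are defined, and $m_{i+1}>h(m_i)$. Put $\ell_i:=\ell(m_i)$.\\

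\noindent{\bf Claim 2:} For all $i\ge1$,
\[
\frac{R_c\,r_{c,i}}8\le W_{\ell_{i-1}}-W_{\ell_i}+2^{1-m_i}.
\]
{\bf Proof of claim:} We apply Lemma~\ref{cost} with $N:=\ell_i-m_i$ and
\[
u_0:=y_{\ell_{i-1}},\quad E_0:=W_{\ell_{i-1}},\qquad u_j:=y_{m_i+j},\quad E_j:=W_{m_i+j}\quad(1\le j\le N).
\]
The indices increase since $\ell_{i-1}\le h(m_{i-1})<m_i$. Let $j<N$ and $s:=t_{m_i+j+1}$. Then $s\ge m_i+j+1\ge c,i$, so \eqref{hyp2} follows from \eqref{Phi}.

Since $t_{m_i+j+2}>\chi(s)$, Lemma~\ref{properties}$(i)$ shows that
\[
p:=p_*+\frac{R_c}2\gamma_j^{c,i}\in K_{\chi(s)}\cap B.
\]
For this point and every $n$,
\[
V_n(p)=V_n(p_*)-R_c\langle x_n-p_*,\gamma_j^{c,i}\rangle+\frac{R_c^2}4.
\]
Now $u_{j+1}=x_{\Phi(s)}$ and $u_j$ is an earlier term of $(x_n)$. So \eqref{chi} gives \eqref{hyp1}.

By \eqref{fresh} with $m:=m_{i-1}\ge c,i$, and as $t_{m_i}\ge m_i>h(m_{i-1})$,
\[
\rho_0=r_{c,i}+y_{\ell_{i-1}}(c,i,t_{m_i})\ge\frac{r_{c,i}}2.
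\]
By \eqref{exit} with $m:=m_i$ we have $\rho_N<r_{c,i}/8$. The claim now follows from Lemma~\ref{cost}.\hfill$\blacksquare$\\

Summed over $i\ge1$, the right-hand sides in Claim 2 give a finite value, while $\sum_ir_{c,i}=\infty$. This is a contradiction.
\end{proof}

\begin{remark}\rm
Condition $(*)$ covers several relaxations of Fej\'er monotonicity.
\begin{enumerate}
\item Let $\|x_{n+1}-p\|^2\le\|x_n-p\|^2+\eps_n$ for all $p\in F_*$, where $(\eps_n)$ is nonnegative, summable and $A$-computable (quasi-Fej\'er monotonicity, see \cite{Combettes}). Take $\sigma_n:=-\sum_{k<n}\eps_k$. No Cauchy modulus for the series is needed. Since $F_*$ and $(x_n)$ are bounded, the version without squares is covered too.
\item Let $(x_n)$ be Fej\'er$^*$ monotone \cite{Fejerstar}, i.e.\ each $p\in F_*$ satisfies the Fej\'er inequality from some index $N(p)$ on. By Baire's theorem one index works on a nonempty relatively open set, so $(*)$ holds for a tail of the sequence.
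\end{enumerate}
\end{remark}

\begin{application}\label{dykstra}\rm
In $X\times\R$ let $C_1$ be the epigraph of $f_*$ and $C_2:=X\times\{0\}$, so that $C_1\cap C_2=F_*\times\{0\}$. Both projections are computable. Indeed, $P_{C_1}(x,\tau)=(y,\max\{f_*(y),\tau\})$, where $y$ minimizes the strongly convex function $\|y-x\|^2+\max\{f_*(y)-\tau,0\}^2$, and $y$ is approximated by searching for rational points with small gradient.

From any rational starting point, Dykstra's algorithm thus generates a computable sequence. It converges strongly to a point of $C_1\cap C_2$ by \cite{BD}, and it is uniformly locally relativized Fej\'er monotone by \cite[Section~3]{KP}. On the other hand, any Fej\'er approximation $(x_n,\tau_n)$ of $C_1\cap C_2$ satisfies $(*)$ with $\sigma_n:=\tau_n^2$ and so is not computable. Hence some weakening of Fej\'er monotonicity, such as the one in \cite{KP}, is unavoidable for this problem.
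\end{application}

\section{Step sizes which force strong convergence}

The proximal point algorithm \cite{Rockafellar} for $M$ is the iteration
\[
x_{n+1}:=J_{\lambda_n}x_n.
\]
By (R1) it is Fej\'er monotone w.r.t.\ $F$ and $\|x_{n+1}-x_n\|\to0$. It converges strongly to a point of $F$ as soon as $\dist(x_n,F)\to0$, because $\|x_{n+l}-x_n\|\le2\dist(x_n,F)$. G\"uler \cite{Gueler} showed that strong convergence can fail. The next theorem identifies the step sizes $\lambda_n\ge1$ for which it never fails on a computable problem with a boundedly compact solution set.

\begin{theorem}\label{ppa}
For a sequence of reals $\lambda_n\ge1$ the following are equivalent:
\begin{enumerate}
\item[$(i)$] There is no computable $H:\N\to\N$ with $\forall n\,(\lambda_n\le H(n))$.
\item[$(ii)$] For every computable $M$ whose zero set is nonempty and boundedly compact, and every $x_0\in X$, the proximal point algorithm converges strongly to a zero of $M$.
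\item[$(iii)$] The proximal point algorithm for $\nabla f_*$ with $x_0=0$ converges strongly.
\end{enumerate}
\end{theorem}

\begin{proof}
$(i)\Rightarrow(ii)$: Suppose that $\dist(x_n,F)\ge9\delta$ for all $n$ and some rational $\delta>0$. We fix the following finite data:
\begin{itemize}
\item a bound $L\in\N$ on $(\|x_n\|)$;
\item a rational point $y_0$ within $\delta$ of $x_0$, and an integer bound on $\dist(y_0,F)$;
\item a finite nonempty set $Q$ of rational points, each within $\delta$ of $F$, such that every point of $F\cap\overline B(0,L+7\delta)$ is within $\delta$ of $Q$.
\end{itemize}
For an integer $t\ge1$ consider all points
\[
J_{\mu_{k-1}}\cdots J_{\mu_0}y_0\qquad(0\le k\le t,\ \mu_0,\ldots,\mu_{k-1}\in[1,t]).
\]
By (R1) and (R3), changing every $\mu_l$ by at most $\eta$ moves such a point by at most $t\eta\dist(y_0,F)$. Using a grid, we can therefore compute from $t$ a finite set $Y_t$ of rational points which comes within $\delta$ of all of them. Its subset
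\[
Y_t':=\{y\in Y_t:\|y\|\le L+2\delta\ \wedge\ \dist(y,Q)\ge6\delta\}
\]
is computable from $t$ as well. By the choice of $Q$, each $y\in Y_t'$ has $\dist(y,F)\ge5\delta$. Hence, by (R2), a search defines a total computable $g$ with
\[
\forall y\in Y_t'\ \forall\lambda\ge g(t)\ \left(\|y-J_\lambda y\|>3\delta\right).
\]
We may take $g$ nondecreasing with $g(t)>t$.

Let $\tau_n:=\max\{n+1,\lceil\lambda_0\rceil,\ldots,\lceil\lambda_{n-1}\rceil\}$. By (R1), $x_n$ is within $2\delta$ of some $y\in Y_{\tau_n}$. This $y$ belongs to $Y'_{\tau_n}$, since $\dist(y,Q)\ge9\delta-2\delta-\delta$. So $\lambda_n\ge g(\tau_n)$ implies
\[
\|x_n-x_{n+1}\|\ge\|y-J_{\lambda_n}y\|-\|x_n-y\|>\delta,
\]
which can happen only finitely often. Thus $\tau_{n+1}\le g(\tau_n)$ from some $n_0$ on. Iterating $g$ from $\tau_{n_0}$ gives a computable bound on $(\tau_n)$, and hence on $(\lambda_n)$. This contradicts $(i)$.

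$(ii)\Rightarrow(iii)$ follows from Lemma~\ref{properties}.

$(iii)\Rightarrow(i)$: Suppose that $\lambda_n\le H(n)$ for a computable $H$. We use the standard proximal inequality
\begin{equation}\label{prox}
\forall p\in X\ \left(\|x_{n+1}-p\|^2\le\|x_n-p\|^2+2\lambda_n(f_*(p)-f_*(x_{n+1}))\right).
\end{equation}
With $p:=x_n$ it shows that $(f_*(x_n))$ is nonincreasing. With $p:=z$ it then gives $f_*(x_n)\le\frac1{2n}$ for $n\ge1$. Hence $\dist(x_n,C_\iota)^2\le1/(nw_\iota)$, and \eqref{Phi} holds with $\Phi(s):=2^{5s+4}$. Let $a$ be an index of
\[
\chi(s):=s+1+\sum_{n<\Phi(s)}H(n),
\]
and put $c:=[a,a]$. Both sequences attached to $c$ are infinite.

By its definition, $f_*(x)=\sum_df_d(x^d)$ with nonnegative convex functions $f_d$ vanishing at $z^d$. So $(x_n^c)$ is the proximal point sequence of $f_c$, and \eqref{prox} also holds for this sequence and $f_c$. We apply Lemma~\ref{cost} with $i:=0$, an arbitrary $N$, and
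\[
u_0:=0,\qquad u_j:=x_{\Phi(t_{m_0+j})}\ \ (j\ge1),\qquad E_j:=\|u_j^c-z^c\|^2.
\]
The $E_j$ are nonincreasing, and \eqref{hyp2} follows from \eqref{Phi}. To verify \eqref{hyp1}, let $s:=t_{m_0+j+1}$ and $p:=z^c+\frac{R_c}2\gamma_j^{c,0}$. By Lemma~\ref{properties}$(i)$,
\[
f_c(p)\le\sum_{s'\ge t_{m_0+j+2}}w_{c,0,s'}\le2^{-\chi(s)}.
\]
Summing \eqref{prox} for $f_c$ we obtain
\[
\|u_{j+1}^c-p\|^2-\|u_j^c-p\|^2\le2^{1-\chi(s)}\sum_{n<\Phi(s)}H(n)\le2^{-s},
\]
and expanding the squares gives \eqref{hyp1}.

Now $\rho_0=R_c/10$, $E_0\le R_c^2/50$ by \eqref{size-z}, and $2^{1-m_0}=R_c^2/128$. Therefore
\[
\langle u_N-z^{c,0},\gamma_N^{c,0}\rangle\ge R_c\left(\frac1{20}-\frac1{50}-\frac1{128}\right)>\frac{R_c}{50}
\]
for all $N$. Since $\gamma_N^{c,0}\to0$ weakly, the subsequence $(u_N)$ of $(x_n)$ does not converge strongly.
\end{proof}

Compactness was used to make $g$ total. It can be dropped if one asks more of the step sizes. Recall that $G\in\{0,1\}^\N$ is {\em $1$-generic} if for every computably enumerable set $S$ of binary strings, some initial segment of $G$ either belongs to $S$ or has no extension in $S$. Such a $G$ contains infinitely many ones, so it has a unique block decomposition
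\[
G=0^{\lambda_0-1}1\;0^{\lambda_1-1}1\;0^{\lambda_2-1}1\ldots\qquad(\lambda_n\ge1).
\]

\begin{theorem}\label{generic}
Let $(\lambda_n)$ be the block lengths of a $1$-generic $G$. Then for every computable $M$ with $\zer M\neq\emptyset$ and every $x_0\in X$, the proximal point algorithm converges strongly to a zero of $M$.
\end{theorem}

\begin{proof}
First let $x_0$ be rational, and suppose that $\dist(x_n,F)>\delta$ for all $n$ and some rational $\delta>0$. Choose $N$ with $\|x_{n+1}-x_n\|\le\delta$ for $n\ge N$. Let $S$ be the computably enumerable set of strings made of complete blocks with lengths $\mu_0,\ldots,\mu_n$, $n\ge N$, such that
\[
\|y-J_{\mu_n}y\|>\delta\quad\text{for}\quad y:=J_{\mu_{n-1}}\cdots J_{\mu_0}x_0.
\]
No initial segment of $G$ lies in $S$. But each has an extension in $S$: follow $G$ to the end of a sufficiently late block and, using (R2), append one long block. This contradicts $1$-genericity, so $\dist(x_n,F)\to0$. As the resolvents are nonexpansive, this extends from rational to arbitrary starting points.
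\end{proof}

\section{The strength of Fej\'er approximations}

We can now state the characterization announced in the introduction.

\begin{theorem}\label{characterization}
For $A\subseteq\N$ the following are equivalent:
\begin{enumerate}
\item[$(i)$] $A$ has hyperimmune degree.
\item[$(ii)$] For every computable $M$ with nonempty compact zero set, $A$ computes a Fej\'er approximation of $\zer M$.
\item[$(iii)$] $A$ computes a Fej\'er approximation of $F_*$.
\end{enumerate}
In $(ii)$ one may replace `compact' by `boundedly compact', and one may require the approximations to be generated by the proximal point algorithm with a single $A$-computable sequence of step sizes.
\end{theorem}

\begin{proof}
If $A$ computes a function $g$ without computable bound, then Theorem~\ref{ppa} with $\lambda_n:=g(n)+1$ and $x_0:=0$ gives $(ii)$ in its stronger form. Lemma~\ref{properties} gives $(ii)\Rightarrow(iii)$, and Theorem~\ref{main-negative} gives $(iii)\Rightarrow(i)$.
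\end{proof}

\begin{remark}\rm
Computing a point of $F_*$ is strictly harder than computing a Fej\'er approximation. Fix $a$ with $\varphi_a$ total. Given $e$, compute an index $b$ of $t\mapsto\varphi_e(e)$ and let $c:=[a,b]$. By Lemma~\ref{properties}$(i)$, every $p\in F_*$ has $\|p^{c,1}\|=r_{c,1}$ if $\varphi_e(e)$ halts, and $p^{c,1}=0$ otherwise. So any oracle computing $p$ decides the halting problem. In contrast, every noncomputable set below the halting problem has hyperimmune degree \cite{MM}.
\end{remark}

\begin{application}\label{reverse}\rm
All proofs above relativize to an oracle $Z$. Consequently, a Turing ideal contains Fej\'er approximations for all of its operators with nonempty compact zero set if and only if, for each of its members $Z$, it contains a function without $Z$-computable bound. By \cite{HSS}, these ideals are exactly the $\omega$-models of the omitting partial types principle {\sf OPT}.

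For a statement of second order arithmetic (see \cite{Simpson}) one should not quantify over exact solutions, which a model may lack. We use approximate fixed points instead, as in \cite{KLN,KP}. Let {\sf SF} say that for every nonexpansive selfmap $T$ of the closed unit ball $B$ of $\ell^2$ there is a Cauchy sequence $(x_n)$ in $B$ (no rate being required) with $\|x_n-Tx_n\|\to0$ and
\[
\forall n,r\ \exists k\ \forall p\in B\ \left(\|p-Tp\|\le\frac1{k+1}\to\|x_{n+1}-p\|\le\|x_n-p\|+\frac1{r+1}\right),
\]
where $p$ ranges over rational points. The conditions on $(x_n)$ are arithmetical. By density, they imply that $(x_n)$ is a Fej\'er approximation of the fixed point set of $T$. We show that {\em over ${\sf RCA}_0$, neither of {\sf SF} and weak K\"onig's lemma implies the other.}

By the hyperimmune-free basis theorem \cite{JS}, ${\sf WKL}_0$ has an $\omega$-model with no set of hyperimmune degree. The map $P_B\circ T_*$ has fixed point set $F_*$, as both factors are firmly nonexpansive and $\emptyset\neq F_*\subseteq B$. So {\sf SF} fails in this model by Theorem~\ref{main-negative}.

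Conversely, consider the Turing ideal generated by the columns of a sufficiently generic set. It contains a $1$-generic relative to each of its members and does not satisfy weak K\"onig's lemma (see \cite{DH,HSS}). Given $T$ in this ideal, apply Theorem~\ref{generic}, relativized, to $M:=\Id-T\circ P_B$ and $x_0:=0$. Here $\zer M\ne\emptyset$ by the Browder--G\"ohde--Kirk theorem. The iterates stay in $B$, and the displayed condition follows from
\[
\|J_\lambda x-p\|\le\|x-p\|+\|J_\lambda p-p\|\le\|x-p\|+\lambda\|p-Tp\|\qquad(p\in B).
\]
Thus {\sf SF} holds in this model.
\end{application}

\begin{remark}\rm
By Theorems~\ref{main-negative} and~\ref{generic}, the oracles which compute Fej\'er approximations for all computable $M$ with a zero include those computing a $1$-generic, and they all have hyperimmune degree. Every noncomputable computably enumerable set computes a $1$-generic (see \cite{DH}), so a computably enumerable oracle has this property if and only if it is noncomputable. We do not know whether hyperimmune degree suffices in general without a compactness assumption.
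\end{remark}

\end{document}
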